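# Inference Without the Forest – Randomized Exact Inference for Bayesian Networks with Table or Tree CPTs, in Time Quasi-Polynomial in the Smallest Decision Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest probabilistic decision graph (PDG) for a distribution can be exponentially smaller than its junction trees, but building it requires a good forest over the variables. We show that this gain can be realized, up to a quasi-polynomial loss, without the forest. Consider a Bayesian network of length $N$ whose conditional probability tables (CPTs) are rational and are written as tables, trees, or sums of products of one-variable functions. If the joint distribution of all its variables has a PDG of size $s$ over some unknown forest, then a randomized algorithm answers evidence and posterior queries exactly in time $N^{O(\log s)}$, whatever the treewidth. The time is polynomial if the PDG has boundedly many parameters per variable. CPTs written as ordered decision graphs are allowed if they too are small over the unknown forest, and this proviso cannot be dropped unless NP = RP. For the first three CPT formats we also obtain the randomized time bound $N^{2^{O(d)}}$, where $d$ is the largest number of single-variable events whose joint posterior can be moved through an open set by soft evidence. Under the randomized exponential time hypothesis this exponent cannot be lowered to $2^{o(d)}$.

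## 1 Introduction

The cost of exact inference in a Bayesian network is usually measured on its graph, by the size of a junction tree. Decision diagrams suggest measuring it on the distribution. Jaeger (2004) showed that inference in a probabilistic decision graph takes linear time, that every junction tree converts into a PDG of proportional size, and that some distributions have PDGs exponentially smaller than all their junction trees.

These results show that a good representation may exist. They do not show how the owner of a network can profit from it. Jaeger proposes to choose a forest over the variables, rewrite the CPTs over that forest, and multiply them. Everything then depends on the forest, and the corresponding choice of a variable order for binary decision diagrams is NP-hard even to approximate within a constant factor (Sieling 2002). His other proposal, conversion of a junction tree, first pays the cost that one hoped to avoid.

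We therefore ask whether the mere *existence* of a small PDG makes inference in the network tractable. For the common CPT formats the answer is yes, with quasi-polynomial in place of polynomial time. Suppose that a network of length $N$ has rational table or tree CPTs, and that its joint distribution has a PDG with at most $b$ parameters per variable. Then randomized exact inference takes time $N^{O(\log 2b)}$ (Theorem 5.2). The algorithm is told neither the forest nor $b$, and it finds neither a forest nor a PDG. The same guarantee holds relative to the best junction tree with arbitrary additional hidden variables.

The method has two parts. First, a small PDG forces algebraic equations among the posterior marginals of every $O(\log 2b)$ variables. These equations allow all queries to be answered from a list of low-order marginals, which we call a summary (section 3). Computing those marginals is itself an inference problem. The second part removes this circularity: we add the CPTs one at a time, and compute each summary from the preceding one (section 4). This works because each partial product of CPTs is a marginal of the joint distribution, and so inherits its equations.

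Section 5 derives the results for PDGs and junction trees. Section 6 shows that, for table and tree CPTs, *any* equations among the marginals of boundedly many variables give randomized polynomial time. This covers networks all of whose PDGs are exponentially large. We assume familiarity with Bayesian networks and junction trees.

## 2 Definitions

Let $\boldsymbol X=X_1,\dots,X_n$ be variables with finite ranges $R(X_i)$ of sizes $k_i$, let $W$ be the product of the ranges, and put $m=\sum_i k_i$. For $\boldsymbol Y\subseteq\boldsymbol X$, $W[\boldsymbol Y]$ is the set of instantiations of $\boldsymbol Y$, and $\boldsymbol x[\boldsymbol Y]$ is the restriction of $\boldsymbol x$ to $\boldsymbol Y$. The *order* of $\boldsymbol y\in W[\boldsymbol Y]$ is $|\boldsymbol Y|$. Logarithms have base 2.

We recall the graphs of Jaeger (2004). A *real function graph* (RFG) $G$ over a forest $F$ on $\boldsymbol X$ has a set $V_i$ of nodes for each $X_i$, with a single node if $X_i$ is a root. A node $\nu\in V_i$ carries a real number for each value of $X_i$. For each such value and each child $X_j$ of $X_i$, it also has one successor in $V_j$. By following its own values from the roots, an instantiation $\boldsymbol x$ reaches one node in every $V_i$ and selects one number there. The product of these numbers is $f_G(\boldsymbol x)$. The part of $G$ from $\nu$ downwards defines a function $f^\nu$ in the same way. A PDG is an RFG in which every node carries a probability distribution. We put
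$$|G|=\sum_i|V_i|k_i,\qquad b(G)=\max_i|V_i|k_i .$$

A Bayesian network is given with its variables in topological order. Its CPTs $\varphi_1,\dots,\varphi_n$ are regarded as functions on $W$, and its joint distribution is $P=\prod_i\varphi_i$. All numbers in it are rational, and $N\ge m$ is the length of its encoding in bits.

**Definition 2.1** A CPT is in *product form* if it is given as an explicit sum of terms $\prod_j u_j(x_j)$, where the $u_j$ are rational functions of one variable, possibly with negative values. It is in *graph form* if it is given by an RFG over a linear order of the variable and its parents. Different CPTs may use different orders.

A table is in product form with one term per entry, and a tree CPT (Boutilier et al. 1996) with one term per leaf. A noisy-OR or a parity function needs two terms, however many parents it has (cf. Savický & Vomlel 2007).

**Definition 2.2** A *weighting* $\lambda$ assigns a number $\lambda_i(h)$ to each $X_i$ and each $h\in R(X_i)$. For $f:W\to\mathbb Q$ and $\boldsymbol y\in W[\boldsymbol Y]$ let
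$$S_f(\boldsymbol y,\lambda)=\sum_{\boldsymbol x:\ \boldsymbol x[\boldsymbol Y]=\boldsymbol y}f(\boldsymbol x)\prod_{i=1}^n\lambda_i(x_i).$$
For empty $\boldsymbol Y$ we write $S_f(\lambda)$.

$S_P$ is the network polynomial of Darwiche (2003). Weightings with values 0 and 1 express ordinary and disjunctive evidence on single variables, and positive weightings express soft evidence. Posterior probabilities are quotients $S_P(\boldsymbol y,\lambda)/S_P(\lambda)$. Each $S_f(\boldsymbol y,\lambda)$ is a value of $S_f$: set to zero the weights of values that contradict $\boldsymbol y$. Moreover, if $u=\prod_j u_j(x_j)$, then
$$S_{fu}(\lambda)=S_f(\lambda u),\qquad\text{where }(\lambda u)_j=\lambda_ju_j. \tag{1}$$

**Definition 2.3** A *cut tree* is a tree of maximal degree at most three whose leaves are the variables. Each edge splits $\boldsymbol X$ into two sets $\boldsymbol C,\bar{\boldsymbol C}$, and turns a function $f$ into a matrix with rows $W[\boldsymbol C]$ and columns $W[\bar{\boldsymbol C}]$. The *width of $f$ over the tree* is the least $w\ge1$ that bounds the ranks of all these matrices. The *width of $f$* is the minimum over all cut trees.

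**Lemma 2.4** Over a fixed cut tree, the width does not increase when a variable is fixed or summed out, the result being regarded as constant in that variable. The width of $fg$ is at most the product of the widths of $f$ and $g$.

**Proof:** The first two operations multiply each matrix on one side by another matrix. The entrywise product of matrices of ranks $r$ and $r'$ has rank at most $rr'$. □

Every function $f$ below has values with a common denominator, and numerators and denominator have $N^{O(1)}$ bits. For products of CPTs, the product of all denominators in the input will serve. Running times count bit operations.

## 3 Local Equations and Summaries

Fix $f$ and $\boldsymbol y\in W[\boldsymbol Y]$. For $\alpha\subseteq\boldsymbol Y$ let $z_\alpha(\lambda)=S_f(\boldsymbol y[\alpha],\lambda)$. For $\gamma\subseteq\boldsymbol Y$ let $p_\gamma(\lambda)$ be the part of the sum $S_f(\lambda)$ that comes from those $\boldsymbol x$ which agree with $\boldsymbol y$ on $\gamma$ and on no other variable of $\boldsymbol Y$. These are polynomials in $\lambda$ of degree at most $n$, and
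$$z_\alpha=\sum_{\gamma\supseteq\alpha}p_\gamma,\qquad p_\gamma=\sum_{\alpha\supseteq\gamma}(-1)^{|\alpha\setminus\gamma|}z_\alpha. \tag{2}$$
Let $t=(t_X)_{X\in\boldsymbol Y}$ be a vector of nonzero numbers. Write $\lambda^t$ for $\lambda$ with the weight of each value $\boldsymbol y[X]$ multiplied by $t_X$, and put $t^\gamma=\prod_{X\in\gamma}t_X$. Then
$$p_\gamma(\lambda^t)=t^\gamma p_\gamma(\lambda). \tag{3}$$

**Definition 3.1** An *equation* for $\boldsymbol y$ is a rational polynomial $Q$ in indeterminates $(z_\alpha)_{\alpha\subseteq\boldsymbol Y}$ such that $Q(z(\lambda))=0$ for all $\lambda$. It is *regular* at a weighting $a$ if $\partial Q/\partial z_{\boldsymbol Y}$ is nonzero at $z(a)$.

**Definition 3.2** A *summary* of $f$ of order $\ell\ge2$ consists of

- a weighting $a$ with positive integer entries;
- the numbers $S_f(\boldsymbol y,a)$ for all $\boldsymbol y$ of order at most $\ell$;
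- for each $\boldsymbol y$ of order $\ell$, an equation that is regular at $a$, stored as a dense list of coefficients or as the determinant of a matrix of indeterminates.

Changing the evidence on one variable turns marginals of order $\ell$ into marginals of order $\ell-1$. The equations recover the order that is lost, so the step can be repeated for all variables.

**Proposition 3.3** From a summary of $f$ one can compute $S_f(\lambda)$ for every rational $\lambda$, deterministically, in time polynomial in $N$ and the lengths of the summary and of $\lambda$.

**Proof:** Let $\tau$ be an indeterminate. Let $\lambda^{(i)}$ give the variables $X_j$ with $j\le i$ the weights $(1-\tau)a_j+\tau\lambda_j$, and the others the weights $a_j$. Put
$$F^i_{\boldsymbol y}(\tau)=S_f(\boldsymbol y,\lambda^{(i)}).$$
This is a polynomial of degree at most $n$ with $F^i_{\boldsymbol y}(0)=S_f(\boldsymbol y,a)$. For $i=0,\dots,n$ we compute these polynomials for all $\boldsymbol y$ of order less than $\ell$. For $i=0$ they are stored constants. At the end, $F^n_\emptyset(1)=S_f(\lambda)$. The passage from $i$ to $i+1$ has two steps.

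*Raising the order.* Let $\boldsymbol y$ have order $\ell$, let $Q$ be its equation, and let $\kappa\ne0$ be the value of $\partial Q/\partial z_{\boldsymbol Y}$ at $z(a)$. Substitute the known polynomials $F^i_{\boldsymbol y[\alpha]}$, $\alpha\subsetneq\boldsymbol Y$, into $Q$. This gives a polynomial $\Phi(Z)$ with coefficients in $\mathbb Q[\tau]$, and $\Phi(F^i_{\boldsymbol y})=0$.

Write $F^i_{\boldsymbol y}=\sum_jc_j\tau^j$ and $Z_j=\sum_{r<j}c_r\tau^r$. The coefficient $c_0$ is stored. For $j\ge1$, Taylor expansion of $\Phi$ at $Z_j$ gives
$$0\equiv\Phi(Z_j)+\kappa c_j\tau^j\pmod{\tau^{j+1}}.$$
This determines $c_1,\dots,c_n$ in turn.

*Changing one weight vector.* For $h\in R(X_{i+1})$ let $\rho_h=1-\tau+\tau\lambda_{i+1}(h)/a_{i+1}(h)$. Let $\boldsymbol y$ have order less than $\ell$. If $\boldsymbol y$ gives $X_{i+1}$ the value $h$, then $F^{i+1}_{\boldsymbol y}=\rho_hF^i_{\boldsymbol y}$. If it does not instantiate $X_{i+1}$, then
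$$F^{i+1}_{\boldsymbol y}=\sum_h\rho_h\,F^i_{(\boldsymbol y,\,X_{i+1}=h)}.$$
All terms on the right have order at most $\ell$, so they are known.

The numbers passed from step to step are coefficients of the polynomials $F^i_{\boldsymbol y}$. By the definition of $S_f$ they have polynomial length, independently of how they were computed. Substitution into $Q$ takes polynomial time in either storage format. □

We next obtain equations from small width. For a partition of $\boldsymbol Y$ into nonempty sets $A$ and $B$, let
$$H(\lambda)=\big(z_{\alpha\cup\beta}(\lambda)\big)_{\alpha\subseteq A,\ \beta\subseteq B}.$$
The entry $z_{\boldsymbol Y}$ occurs only in row $A$ and column $B$. Let $H'$ be $H$ without this row and this column. The *generic rank* of such a matrix is its largest rank over all $\lambda$. We call the partition *deficient* if the generic rank of $H$ is less than both $2^{|A|}$ and $2^{|B|}$.

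**Lemma 3.4** (a) If $f$ has width at most $w$, then every $\boldsymbol y$ of order $3(\lfloor\log w\rfloor+1)$ has a deficient partition.

(b) For a deficient partition, $H$ and $H'$ have the same generic rank.

**Proof:** (a) Take a cut tree over which $f$ has width at most $w$. Some edge has at least a third of $\boldsymbol Y$ on each side. Otherwise we could direct every edge towards the side holding more than two thirds. Some vertex would then have no outgoing edge, which is impossible both for a leaf and for an inner vertex of degree at most three.

Let $\boldsymbol C,\bar{\boldsymbol C}$ be the sides of this edge, and put $A=\boldsymbol Y\cap\boldsymbol C$, $B=\boldsymbol Y\cap\bar{\boldsymbol C}$. For every $\lambda$, the matrix $H(\lambda)$ is the matrix of $f$ for this edge, multiplied on both sides by other matrices. Its rank is therefore at most $w$, which is less than $2^{|A|}$ and $2^{|B|}$.

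(b) Let $r$ be the generic rank of $H$, attained at $\lambda$. Let $M=(p_{\gamma\cup\delta}(\lambda))_{\gamma\subseteq A,\ \delta\subseteq B}$. By (2) and (3),
$$H(\lambda^t)=U_A\,D_A\,M\,D_B\,U_B^{\mathsf T}.$$
Here $U_A$ is the invertible inclusion matrix of the subsets of $A$, $D_A$ is diagonal with entries $t^\gamma$, and likewise for $B$. So $M$ and all $H(\lambda^t)$ have rank $r$.

Since $r<2^{|A|}$, there is $v\neq0$ with $v^{\mathsf T}M=0$. Then $v^{\mathsf T}D_A^{-1}U_A^{-1}$ is a linear relation among the rows of $H(\lambda^t)$. Its coefficient at row $A$ is
$$\sum_{\gamma\subseteq A}(-1)^{|A\setminus\gamma|}\,v_\gamma/t^{\gamma},$$
which is a nonzero Laurent polynomial in $t$. The same argument applies to column $B$. Choose $t$ such that both coefficients are nonzero. Then row $A$ is a combination of the other rows, and column $B$ is a combination of the other columns. Deleting both leaves the rank unchanged, so $H'(\lambda^t)$ has rank $r$. □

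**Proposition 3.5** There is a randomized procedure which, given a subroutine for $S_f$, returns a summary of $f$. With probability at least $1-2^{-2N}$ the summary is correct, and the running time, the number of calls and the length of the summary are $N^{O(\log2w)}$, where $w$ is the width of $f$. The arguments of the calls have length $N^{O(1)}$.

**Proof:** Try $\ell=2,3,\dots$ in turn. Draw the entries of $a$ independently and uniformly from $\{1,\dots,K\}$, where $K=2^{3N}\cdot2n(4m)^\ell$. Compute all $S_f(\boldsymbol y,a)$ of order at most $\ell$, using at most $(m+1)^\ell$ calls. For every $\boldsymbol y$ of order $\ell$, search for a partition with
$$\operatorname{rank}H'(a)=\operatorname{rank}H(a)<\min(2^{|A|},2^{|B|}).$$
If some $\boldsymbol y$ has none, go on to $\ell+1$. Otherwise, for each $\boldsymbol y$, choose a largest nonsingular square submatrix of $H'(a)$ and border it with row $A$ and column $B$. Let $Q$ be the determinant of the corresponding matrix of indeterminates. Return $a$, the computed numbers and these polynomials.

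Call $a$ *good* if all matrices $H$ and $H'$ of order $\ell$ have their generic ranks at $a$. There are at most $2(2m)^\ell$ such matrices. For each it suffices that one nonzero minor, of degree at most $n2^\ell$, does not vanish. By the Schwartz–Zippel lemma (Schwartz 1980), $a$ fails to be good with probability at most $2^{-3N}$. There are at most $n$ rounds, since the round $\ell=n+1$ succeeds vacuously. So all draws are good with probability at least $1-2^{-2N}$.

In that case each $Q$ is a minor of $H$ whose size exceeds the generic rank, and hence is an equation. Its derivative with respect to $z_{\boldsymbol Y}$ is the chosen minor of $H'$, up to sign, so it is regular at $a$. By Lemma 3.4 the procedure stops no later than at $\ell=3(\lfloor\log w\rfloor+1)$. Round $\ell$ takes time $N^{O(\ell)}$. □

## 4 Probabilistic Inference

Proposition 3.5 needs a subroutine for inference, which for a Bayesian network is what we are trying to obtain. The useful fact is that a finished summary no longer refers to the subroutine that produced it. We may therefore use one summary to build a somewhat slower subroutine for the next function, summarize that function, and discard the old summary. The costs of successive stages add, and do not multiply.

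**Theorem 4.1** Consider a Bayesian network of length $N$ with rational CPTs, each in product form or graph form. Let $w$ be the least number such that, over some one cut tree, the joint distribution $P$ and all CPTs in graph form have width at most $w$.

There is a randomized algorithm that is given only the network and that, with probability at least $1-2^{-N}$, computes a summary of $P$ in time $N^{O(\log2w)}$. From this summary, every value $S_P(\lambda)$ is computed exactly in time $N^{O(\log 2w)}$ times a polynomial in the length of $\lambda$.

**Proof:** Fix a cut tree as in the statement. It is used only in the analysis. Let $P_i=\varphi_1\cdots\varphi_i$, regarded as a function on $W$. Since the variables are in topological order and the CPTs are normalized, $P_i$ arises from $P$ by summing out $X_n,\dots,X_{i+1}$. By Lemma 2.4, it has width at most $w$ over the tree.

For $P_0=1$ we have $S_{P_0}(\lambda)=\prod_i\sum_h\lambda_i(h)$. Suppose that we can evaluate $S_g$ for $g=P_{i-1}$, from this formula or from a summary. We construct a summary of $P_i=g\varphi$, where $\varphi=\varphi_i$.

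*Product form.* If $\varphi$ is the sum of the terms $u^1,\dots,u^R$, then (1) gives
$$S_{P_i}(\lambda)=\sum_{r=1}^RS_g(\lambda u^r).$$
This is a subroutine for $S_{P_i}$, and Proposition 3.5 turns it into a summary.

*Graph form.* Let the RFG for $\varphi$ have the order $Y_1,\dots,Y_q$, and write $V_j$ for the nodes of $Y_j$. It would not do to follow this graph node by node, because the event of reaching a node need not have small width. We use restrictions of $\varphi$ instead.

For $\boldsymbol z\in W[Y_{j+1},\dots,Y_q]$, let $\varphi_{\boldsymbol z}$ be $\varphi$ with these variables fixed to $\boldsymbol z$. For $j<q$ let $v(\boldsymbol z)=(f^\nu(\boldsymbol z))_{\nu\in V_{j+1}}$. The value $\varphi_{\boldsymbol z}(\boldsymbol x)$ is one entry of $v(\boldsymbol z)$ times a scalar, and neither the position of the entry nor the scalar depends on $\boldsymbol z$. Hence every linear relation among the vectors $v(\boldsymbol z)$ also holds among the functions $\varphi_{\boldsymbol z}$.

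Let $\mathcal Z_q$ contain only the empty instantiation. Given $\mathcal Z_j$, consider the instantiations $(h,\boldsymbol z)$ with $h\in R(Y_j)$ and $\boldsymbol z\in\mathcal Z_j$. Let $\mathcal Z_{j-1}$ be a subset of these whose vectors form a basis for the span of all the $v(h,\boldsymbol z)$. Then $|\mathcal Z_{j-1}|\le|V_j|$. Gaussian elimination yields, in polynomial time, these sets and coefficients $c$ such that
$$g\varphi_{\boldsymbol z}=\sum_{h\in R(Y_j)}\ \sum_{\boldsymbol z'\in\mathcal Z_{j-1}}c_{h,\boldsymbol z,\boldsymbol z'}\,1_{Y_j=h}\;g\varphi_{\boldsymbol z'}\qquad(\boldsymbol z\in\mathcal Z_j). \tag{4}$$

For $j=0$ the functions $g\varphi_{\boldsymbol z}$ are known constant multiples of $g$. By (1) and (4), the ability to evaluate the functions of level $j-1$ gives a subroutine for each function of level $j$. By Lemma 2.4 all these functions have width at most $w^2$. We summarize them level by level with Proposition 3.5. The single function of level $q$ is $P_i$.

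*Cost and correctness.* We construct one summary per CPT in product form, and at most one per node of a CPT in graph form, so at most $N$ in all. Given that its predecessors are correct, each construction fails with probability at most $2^{-2N}$. If none fails, each makes $N^{O(\log2w)}$ subroutine calls. Each call makes polynomially many evaluations of earlier summaries, at arguments of length $N^{O(1)}$. By Proposition 3.3 each evaluation takes time $N^{O(\log2w)}$. The final claim also follows from Proposition 3.3. □

No condition is imposed on CPTs in product form. For CPTs in graph form, the condition in the theorem cannot be omitted.

**Proposition 4.2** Unless NP = RP, no randomized polynomial-time algorithm decides whether $P(Y=1)>0$ for all networks with the following properties: the variables are binary, $P$ has a PDG with at most four nodes per variable, the CPT of $Y$ is in graph form with at most three nodes per variable, and every other variable has at most one parent.

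**Proof:** By Valiant and Vazirani (1986), it suffices to decide satisfiability of CNF formulas that have at most one satisfying assignment. Introduce a network variable for every occurrence of a propositional variable. The first occurrence is a uniform root, and the others are copies of it.

Let $Y$ be 1 exactly when every clause contains a true occurrence of a literal. Reading the occurrences clause by clause, and $Y$ last, gives an RFG for this CPT with three nodes per variable. They record that an earlier clause has failed, that the current clause is satisfied, or neither. Clearly $P(Y=1)>0$ if and only if the formula is satisfiable.

For the PDG, read all occurrences of one propositional variable consecutively, and $Y$ last. A node records the value of the current variable, and whether the formula has a satisfying assignment that agrees with all values read so far. As there is at most one such assignment, this information can be updated, and it determines $Y$. □

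The proof of Theorem 4.1 for product form does not require the intermediate functions to share a cut tree. This has a consequence for the simulation of Markov chains, the application for which Bozga and Maler (1999) introduced PDGs.

**Corollary 4.3** Let $f_0$ be a product of one-variable functions, and let each of $f_1,\dots,f_T$ be obtained from its predecessor by applying an explicitly given matrix to at most two variables. Let all entries lie in $\mathbb Q(\sqrt{-1})$, and let the whole description have length $N$. If each $f_j$ has width at most $w$ over some cut tree, which may depend on $j$, then the conclusion of Theorem 4.1 holds for $f_T$.

**Proof:** If the matrix $L$ acts on $\boldsymbol Y$, then
$$S_{f_j}(\lambda)=\sum_{\boldsymbol y,\boldsymbol y'\in W[\boldsymbol Y]}L(\boldsymbol y',\boldsymbol y)\,\lambda(\boldsymbol y')\,S_{f_{j-1}}(\boldsymbol y,\lambda^\circ).$$
Here $\lambda(\boldsymbol y')$ is the product of the weights of the values in $\boldsymbol y'$, and $\lambda^\circ$ is $\lambda$ with all weights on $\boldsymbol Y$ set to 1. Apply Proposition 3.5 at each step. Section 3 holds unchanged over $\mathbb Q(\sqrt{-1})$. □

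In particular, the output amplitudes of a quantum circuit with such gates and a product input state can be computed in randomized polynomial time whenever all its intermediate states have bounded width. The trees may be unknown and may change from gate to gate.

## 5 PDGs and Junction Trees

We now translate width into the size of familiar representations.

**Proposition 5.1** (a) For every forest $F$ there is a cut tree over which $f_G$ has width at most $b(G)$, for every RFG $G$ over $F$.

(b) Suppose that $P$ is the marginal of a distribution, possibly on additional variables, that has a junction tree with at most $c$ entries in each clique table. Then $P$ has width at most $c$.

**Proof:** (a) Build the cut tree bottom-up. At $X_i$, join the trees built for its children one at a time, and then join the leaf $X_i$. Finally join the components of $F$ one at a time. Every edge then has on one side a single variable, a union of components of $F$, or a union $\boldsymbol C$ of the subtrees of some children of one variable $X_i$.

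In the first two cases the rank is at most $k_i$ and 1, respectively. In the third case, the node reached in $V_i$ and the value of $X_i$ are determined by $\boldsymbol x[\bar{\boldsymbol C}]$. They determine $f_G$ as a function of $\boldsymbol x[\boldsymbol C]$, up to a scalar. So the rank is at most $|V_i|k_i$.

(b) By duplicating cliques, we can attach each $X_i$ as a leaf to a clique containing it, while keeping all degrees at most three. Remove the branches that contain none of these leaves. The two sides of any edge are conditionally independent given the variables of a clique at that edge. So $P$ is a sum of at most $c$ matrices of rank one. □

Together with Theorem 4.1 this gives the main result.

**Theorem 5.2** Consider a Bayesian network of length $N$ with rational CPTs in product form, for example tables or trees. Suppose that the joint distribution of all its variables has a PDG $G$ over some forest. Then, given only the network, probabilities of evidence and posterior marginals can be computed exactly, with error probability at most $2^{-N}$, in time
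$$N^{O(\log 2b(G))}.$$
This is quasi-polynomial in $N$ and $|G|$, and polynomial when $b(G)$ is bounded.

The same holds if CPTs in graph form are also present, provided that each has an RFG over the forest of $G$ with at most $b(G)$ parameters per variable. For CPTs in product form it also holds with $b(G)$ replaced by the number $c$ of Proposition 5.1(b).

The statement about graph form bears on a difficulty that Jaeger (2004, section 8) raises: compact CPTs alone do not guarantee efficient inference. Proposition 4.2 shows that even compact CPTs together with a compact joint distribution do not, unless NP = RP. Compactness over a common forest does, up to a quasi-polynomial, and that forest need not be known.

**Example 5.3** Consider a two-layer network with independent binary diseases. Each finding is a noisy reading of the disjunction of its parents, so all CPTs are small trees. Suppose that some cut tree has the following property: at every edge, the diseases on either side can activate at most $u$ different sets of findings on the other side. Once the two activated sets are specified, $P$ factors across the edge. So its width is at most $u^2$, and inference takes time $N^{O(\log2u)}$ without knowledge of the tree.

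If finding $j$ has the parents $D_1,\dots,D_j$, for $j=1,\dots,r$, then interleaving diseases and findings gives $u=2$. Every junction tree of this network has at least $2^r$ entries.

## 6 Beyond PDGs

Proposition 3.3 accepts arbitrary equations, and determinants are only one source of them. The following parameter measures whether any equations exist.

**Definition 6.1** Let $f\ge0$ be nonzero. For a positive real weighting $\lambda$, the vector $(p_\gamma(\lambda)/S_f(\lambda))_{\gamma\subseteq\boldsymbol Y}$ is the joint posterior distribution of the events $X=\boldsymbol y[X]$, $X\in\boldsymbol Y$. We call $\boldsymbol y$ *shattered* if these vectors fill a set with nonempty interior in the probability simplex. The *evidence dimension* $d(f)$ is the largest order of a shattered instantiation.

Restrictions of shattered instantiations are shattered, since marginalization is an open map. By Lemma 3.4(a), a distribution of width $w$ has evidence dimension less than $3(\lfloor\log w\rfloor+1)$: a vanishing minor of $H$ confines the posteriors to a proper algebraic subset of the simplex.

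**Theorem 6.2** Consider a Bayesian network of length $N$ with rational CPTs in product form, and let $d=d(P)$. Given only the network, probabilities of evidence and posterior marginals can be computed exactly, with error probability at most $2^{-N}$, in time $N^{2^{O(d)}}$.

We use two facts about rational polynomials $g_1,\dots,g_k$ of degree at most $n$ (Kayal 2009; Beecken, Mittmann & Saxena 2013). They are algebraically independent if and only if their Jacobian matrix has generic rank $k$. If they are dependent, then they satisfy a nonzero polynomial relation of degree at most $kn^k$.

**Lemma 6.3** Let $\boldsymbol y$ have order $\ell$, and let $D=2^\ell n^{2^\ell}$. If $\boldsymbol y$ is not shattered, then it has a nonzero equation of degree at most $D$. Whenever it has such an equation, it also has one of degree at most $D$ that is regular at some weighting.

**Proof:** Suppose that the $p_\gamma$ are algebraically independent. Then their Jacobian has full rank at some positive $\lambda$. So their values fill an open set, and after normalization they fill an open subset of the simplex. Thus $\boldsymbol y$ is shattered. The degree bound above now gives the first claim.

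For the second claim, use (2) to write equations in the indeterminates $p_\gamma$. This preserves degrees, and
$$\frac{\partial}{\partial z_{\boldsymbol Y}}=\sum_\gamma(-1)^{|\boldsymbol Y\setminus\gamma|}\frac{\partial}{\partial p_\gamma}.$$
Let $Q$ be a nonzero equation of least degree. Some partial derivative of $Q$ is nonzero, and by minimality it is not an equation. So there is a rational $\lambda$ for which $v=\nabla Q(p(\lambda))$ is nonzero.

By (3), $Q_t(p)=Q((t^\gamma p_\gamma)_\gamma)$ is again an equation, of the same degree. At the weighting $\lambda^{1/t}$, its derivative with respect to $z_{\boldsymbol Y}$ is
$$\sum_\gamma(-1)^{|\boldsymbol Y\setminus\gamma|}\,t^\gamma v_\gamma .$$
This is a nonzero polynomial in $t$, so it is nonzero for some vector $t$ of nonzero rationals. □

**Proof of Theorem 6.2:** We follow the product form case of Theorem 4.1, with a replacement for Proposition 3.5.

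Let $\ell^*=\max(d+1,2)$. No $P_i$ shatters an instantiation $\boldsymbol y$ of order $\ell^*$. Indeed, if $\boldsymbol Y\subseteq\{X_1,\dots,X_i\}$, then its posteriors under $P_i$ are posteriors under $P$, with weight 1 on all later variables. Otherwise $\boldsymbol Y$ contains a later variable. Under $P_i$ this variable is independent of all others, for every weighting, which excludes shattering.

To summarize $f=P_i$, try $\ell=2,3,\dots$. Let $D$ be as in Lemma 6.3, and let $M\le(D+1)^{2^\ell}$ be the number of monomials of degree at most $D$ in the $z_\alpha$. Draw $M$ weightings with independent entries from $\{1,\dots,K\}$, where $K=2^{3N+1}m^\ell MnD$. For each $\boldsymbol y$ of order $\ell$, solve a linear system to find the polynomials of degree at most $D$ that vanish at $z(\lambda)$ for all these weightings. If some $\boldsymbol y$ has only the zero solution, go on to $\ell+1$. Otherwise draw one more weighting $a$ and compute its marginals. For each $\boldsymbol y$, select from a basis of the solutions one that is regular at $a$.

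To analyse this, substitute $z(\lambda)$ into the $M$ monomials, and take a basis $g_1,\dots,g_r$ for the span of the resulting polynomials in $\lambda$. By linear independence, $\det(g_j(\lambda^{k}))_{j,k\le r}$ is a nonzero polynomial in $r$ independent weightings $\lambda^1,\dots,\lambda^r$. Its degree is at most $MnD$. If it is nonzero at the sample, then every solution of the linear system is an equation.

If moreover there is a nonzero solution, Lemma 6.3 gives an equation whose derivative with respect to $z_{\boldsymbol Y}$ is a nonzero polynomial in $\lambda$, of degree at most $nD$. If that derivative is nonzero at $a$, then by linearity some basis element is regular at $a$.

By the Schwartz–Zippel lemma and a union bound over $\boldsymbol y$, a round fails with probability at most $2^{-3N}$. There are at most $n$ rounds for each of the $n$ functions. If none fails, Lemma 6.3 shows that each search stops by $\ell=\ell^*$. All numbers of calls, bit lengths and linear systems are then of size $N^{2^{O(d)}}$, and so is the cost of evaluating the summaries. □

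The exponent cannot be improved substantially.

**Proposition 6.4** Under the randomized exponential time hypothesis, no algorithm achieves time $N^{2^{o(d)}}$ in Theorem 6.2, even for binary variables with at most three parents.

**Proof:** Posteriors are smooth functions of $m$ weights, so $2^d-1\le m$ for every network. By the sparsification lemma (Impagliazzo, Paturi & Zane 2001), the hypothesis excludes time $2^{o(r)}$ for 3-CNF formulas with $r$ variables and $O(r)$ clauses. Encode such a formula by uniform roots and one deterministic child per clause. It is satisfiable exactly when the evidence that all children are true has positive probability. Here $N=r^{O(1)}$ and $d\le\log r+O(1)$, so the assumed algorithm would take time $2^{r^{o(1)}}$. □

**Example 6.5** Take a cubic bipartite expander on $r$ vertices, and split its edges into three perfect matchings. A root variable selects a matching uniformly. There is a binary variable for each vertex. The variables on one side of the graph are uniform, and each variable on the other side copies its partner in the selected matching.

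Every cut tree has an edge with at least $r/3$ vertex variables on each side. By expansion, $\Omega(r)$ edges of one matching cross this cut. Fixing the root to that matching leaves a matrix of rank $2^{\Omega(r)}$. By Proposition 5.1, all PDGs and all junction trees, even with hidden variables, have size $2^{\Omega(r)}$.

On the other hand, given the root and any soft evidence, the matched pairs are independent, and each is described by one number. The posterior of four events therefore depends on at most $3\cdot4+2=14$ numbers, whereas its simplex has dimension 15. So $d\le3$, and Theorem 6.2 gives polynomial time. One could also solve this example by conditioning on the root. The theorem needs no such insight into the network.

## 7 Related Work

Most worst-case guarantees for exact inference concern the graph of the given network or circuit; see Amarilli et al. (2020) for the connection between its width and compiled size. Kwisthout, Bodlaender and van der Gaag (2010) give conditional evidence that bounded treewidth is necessary when the CPTs are arbitrary. Our bounds depend on the CPTs, so there is no conflict. Compilers that exploit determinism and context-specific independence often do far better than treewidth predicts (Chavira & Darwiche 2008). We know of no earlier guarantee for Bayesian networks relative to the smallest PDG over an unknown forest.

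When the target structure is supplied, more is known. Low-rank functions in a known order can be learned from queries (Beimel et al. 2000), and the choice of basis leading to (4) is the usual one for weighted automata. Tree decision diagrams can be restructured to a given tree in time polynomial in input and output (Berkholz, Micun & Razgon 2026). For an unknown order, Bhargava et al. (2024) prove that minimizing the width of read-once algebraic programs is NP-hard, and find the order in time $n^{O(\log w)}$ for generic programs. Cohen (2026) recovers the tree of a tree tensor network state under a gap assumption. Our theorems make no genericity or gap assumption, and in exchange they recover no structure.

Bergougnoux, Korhonen and Razgon (2023) obtain a result of similar form for maximum independent set: quasi-polynomial time on graphs of bounded sim-width, without a decomposition. The parameter $\log u$ of Example 5.3 is essentially the boolean-width of Bui-Xuan, Telle and Vatshelle (2011). Corollary 4.3 is related to the simulations of Vidal (2003) and Shi, Duan and Vidal (2006), which follow a given chain or tree, and to that of Jozsa and Linden (2003), where each state is a product of small blocks.

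Section 3 serves here as a tool, and several of its ideas have precedents. Gopalan et al. (2016) evaluate Boolean functions of low sensitivity by moving a small ball of known values through the cube. Agrawal, Saha and Saxena (2013) show that a shift can concentrate rank in coefficients of low order. Extending moments under a rank constraint is the flat extension idea of Curto and Fialkow (1996). Guo et al. (2019) reconstruct a polynomial, degree by degree, from an equation among its derivatives. The alternation of self-reduction and reconstruction in section 4 follows Impagliazzo and Wigderson (2001). Our claim is the resulting guarantees for inference. They rest on the fact that the partial products of a Bayesian network, unlike those of a general system of constraints, are marginals of the whole.

## 8 Conclusion

For Bayesian networks with rational table or tree CPTs, a small PDG for the joint distribution makes randomized exact inference quasi-polynomial, even if no one can exhibit that PDG. For the same networks, bounded evidence dimension gives polynomial time. Both conditions are properties of the distribution, and the algorithms exploit them without being told that they hold.

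The results have limits. The conditions concern the joint distribution of all variables in the network; nothing follows from a small PDG for the queried variables alone. The algorithms use exact arithmetic, and we make no claim about numerical stability or practical speed. A summary supports weighted sums, but we do not obtain most probable explanations from it. It remains open whether inference can be made polynomial in the size of the smallest PDG, and whether a similar guarantee holds relative to circuits whose decomposition of the variables depends on the context.
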